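# Local Algorithms for Kronecker Product Regression and P-splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for regression with a design matrix $A_1\otimes\cdots\otimes A_q$ return $d=\prod_k d_k$ coefficients, and so read at least $d$ entries of the response. We ask how many entries are needed to compute one fitted value, if the fitted values are to be as accurate in mean square as those of a near-optimal solution. For a small fixed accuracy the answer is $2^{\Theta(\Lambda)}$, where $\Lambda=(\sum_k\log^2 d_k)^{1/2}$. For factors of equal width this is $d^{\Theta(1/\sqrt q)}$, and we determine the exponent exactly. The Kronecker powers of any fixed matrix need either $O(1)$ or $2^{\Theta(\sqrt q)}$ entries, and we characterize the two cases. For P-splines penalized along grid lines, each $d_k$ can be replaced by a statistical dimension, while ridge and coefficient penalties can force $d^{\Omega(1)}$ entries. We also give nearly matching bounds for estimating the optimal cost.

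## 1 INTRODUCTION

In least squares regression, an $n\times d$ matrix $\mathcal A$ and a response $b\in\mathbb R^n$ determine a minimizer $x^*$ of $\|\mathcal Ax-b\|_2^2$. When the data lie on a $q$-dimensional grid and are fitted in a tensor product basis, the design is $\mathcal A=A_1\otimes\cdots\otimes A_q$ with $A_k\in\mathbb R^{n_k\times d_k}$. Both $n=\prod_k n_k$ and $d=\prod_k d_k$ are then exponential in $q$.

Diao, Song, Sun and Woodruff (2018) used sketching to solve such problems, and their P-spline variants, without forming $\mathcal A$. Diao et al. (2019) showed that $\widetilde O(d)$ entries of $b$ suffice at fixed accuracy. Fahrbach et al. (2022) obtained a running time subquadratic in $d$ without raising the accuracy parameter to the power $q$. Chen and Price (2019) need only $O(d)$ entries, for any design. If $\mathcal A$ has full column rank, no algorithm with relative error can return the coefficients after reading fewer than $d$ entries, since it must recover $x$ from $b=\mathcal Ax$.

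In smoothing, however, the coefficients are a means to an end. One wants the fitted values $y^*=\mathcal Ax^*$, often at only a few positions, and the cost of the fit. This suggests a question: *can the fit be evaluated without solving the regression problem?*

For an unstructured design it cannot, as a fitted value needs $\Omega(d)$ entries (Theorem 3.4 with $q=1$). Kronecker structure does not help with a single coefficient either. If the factors are Hadamard matrices, the optimal cost is zero and each coefficient depends on all of $b$. We show that the fitted values of a Kronecker product behave very differently.

### 1.1 Our Contributions

Our main result, Theorem 3.3, is that $2^{\Theta(\Lambda)}$ entries per fitted value are sufficient and, in the worst case, necessary. Here $\Lambda$ is the $2$-norm of the vector $(\log d_1,\ldots,\log d_q)$, whose $1$-norm is $\log d$. After preprocessing the factors, the running time obeys the same bound. For factors of bounded width it is $2^{O(\sqrt{\log d})}$. The algorithm is linear and nonadaptive, has relative error, and assumes nothing about $b$. The lower bound holds for all randomized adaptive algorithms.

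For $q$ factors of width $r$, we find the complexity up to a factor $\log r$ when $q$ and the accuracy are fixed (Theorem 3.4). Apart from $q-1$ threshold accuracies, it is $r^D$, where $D$ is the degree in a discrete Chebyshev problem. The lower bound phenomenon is not confined to special factors: Theorem 3.5 classifies every fixed matrix, and B-spline bases of positive degree fall on the hard side.

For P-splines the answer depends on the penalty. If the univariate penalties are summed over grid lines, the upper bound holds with the statistical dimensions of Diao et al. (2018) in place of the widths (Theorem 4.1). If the penalty acts on the coefficient array, $d^{\Omega(1)}$ entries may be needed (Theorem 4.2). Finally, estimating the optimal cost of a bounded response has about half the exponent of computing a fitted value (Theorem 5.1).

The closest earlier work that we know is the local mean estimator of Nadimpalli and Patel (2024), designed for junta testing. It applies the approximate inclusion-exclusion polynomials of Linial and Nisan (1990) and Kahn et al. (1996) to what is, in our terms, the case $A_k=(1,1)^\top$. We start from the same polynomial approximation. Evaluating it directly, as they do, or as Gharibian and Le Gall (2022) do for sparse matrices, would read $(\sum_k n_k)^{O(\sqrt q)}$ entries. We remove the dependence on the $n_k$ and the factor $q^{\sqrt q}$ while keeping relative error, and prove that the result is optimal.

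Our model is that of local computation algorithms (Rubinfeld et al., 2011), studied for sparse linear systems by Andoni et al. (2019). Montanaro and Shao (2024) proved lower bounds exponential in an approximate degree, in a model where the queries go to an unknown sparse matrix. For cost estimation, a square-root saving over $d$ appears in Kong and Valiant (2018) and in the Forrelation problem of Aaronson and Ambainis (2015). Our use of Hadamard matrices, Gaussian inputs and sign rounding follows the latter paper.

### 1.2 Notation

We write $\log$ for $\log_2$ and use $c>0$ for absolute constants. Entries of $b$ are indexed by $i=(i_1,\ldots,i_q)$. For $S\subseteq[q]$, the *$S$-slice through $i$* is the subvector of $b$ whose indices agree with $i$ outside $S$. The orthogonal projection onto the range of $A_k$ is $P_k$. Running times are in exact real arithmetic, with the usual cost for singular value decompositions.

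For a penalty matrix $L$, which is zero except in Section 4 and its proofs, let
$$\mathrm{OPT}=\min_x\|\mathcal Ax-b\|_2^2+\|Lx\|_2^2 .$$
The fitted values are $y^*=Hb$, where $H=\mathcal A(\mathcal A^\top\mathcal A+L^\top L)^+\mathcal A^\top$. We have $0\preceq H\preceq I$ and $\mathrm{OPT}=b^\top(I-H)b$. If $L=0$, then $H=\bigotimes_kP_k$.

**Definition 1.1 (Local Fit).** Let $0<\epsilon<1$. An *$(m,\epsilon)$-local fit* is a randomized algorithm that knows $\mathcal A$ and $L$, receives an index $i$, reads at most $m$ entries of $b$, and returns a number $\hat y_i$, such that for every $b$,
$$\sum_i\mathbb E(\hat y_i-y_i^*)^2\le\epsilon^2\,\mathrm{OPT}.$$
Calls may share random bits, but may not share information about $b$.

For $L=0$ we have $\|\mathcal Ax-b\|_2^2=\mathrm{OPT}+\|\mathcal Ax-y^*\|_2^2$. The definition therefore asks for the accuracy of a solution of cost $(1+\epsilon^2)\mathrm{OPT}$. It does not require $\hat y$ to lie in the range of $\mathcal A$.

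## 2 BACKGROUND: POLYNOMIALS FOR AND

The projections $P_k$, each acting on its own mode, commute. Their product is the function $\mathrm{AND}(z)=\prod_kz_k$ applied to their eigenvalues $z\in\{0,1\}^q$. We will replace it by a random short product.

Fix weights $w_k\ge1$ and put $w(S)=\sum_{k\in S}w_k$. The *weight* of a multilinear polynomial is the largest $w(S)$ among its monomials $\prod_{k\in S}z_k$.

**Definition 2.1 (Scheme).** An *$(\epsilon_0,W,B)$-scheme* is a random pair $(S,\sigma)$ with $w(S)\le W$ and $|\sigma|\le B$, such that
$$p(z)=\mathbb E\Big[\sigma\prod_{k\in S}z_k\Big]$$
satisfies $p(\mathbf 1)=1$ and $|p(z)|\le\epsilon_0$ at all other $z\in\{0,1\}^q$.

For equal weights the relevant quantity is
$$\rho_q(D)=\min\Big\{\max_{j=1,\ldots,q}|\pi(j)|\ :\ \pi\in\mathbb R[x],\ \deg\pi\le D,\ \pi(0)=1\Big\}.$$
For instance, $\rho_q(0)=1$, $\rho_q(1)=\frac{q-1}{q+1}$, $\rho_q(q-1)=\frac1{2^q-1}$ and $\rho_q(q)=0$. For $\epsilon\le1/3$, the least $D$ with $\rho_q(D)\le\epsilon$ is $\Theta(\min\{q,\sqrt{q\log(1/\epsilon)}\})$ (Buhrman et al., 1999).

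**Lemma 2.2.** *For unit weights and $1\le D\le q$, there is a $(\rho_q(D),D,(4e)^D)$-scheme.*

**Lemma 2.3.** *For any weights and $0<\epsilon_0<1$, there is an $(\epsilon_0,W,16^W)$-scheme with $W=O(\|w\|_2\log(2/\epsilon_0))$. It can be sampled in time polynomial in $W$.*

**Lemma 2.4.** *Let the weights be integers, let $0\le\theta<1$, and suppose $\max_kw_k\le\sqrt{1-\theta}\,\|w\|_2$. No polynomial of weight at most $\sqrt{1-\theta}\,\|w\|_2/32$ is within $1/4$ of $\prod_k(\theta+(1-\theta)z_k)$ on all of $\{0,1\}^q$.*

The norm $\|w\|_2$ is familiar from quantum search with variable times (Ambainis, 2010) and from the approximate degree of unbalanced compositions (Ben-David et al., 2018). We also need the coefficient bounds and the parameter $\theta$, so Appendix A gives direct proofs.

We use linear programming duality in the following form. Suppose the least uniform error in approximating $f:\{0,1\}^q\to\mathbb R$ by polynomials of weight at most $W$ is $\delta>0$. Then there is $\psi:\{0,1\}^q\to\mathbb R$ with $\sum_z|\psi(z)|=1$ and $\sum_z\psi(z)f(z)=\delta$ that is orthogonal to every function of $(z_k)_{k\in S}$ whenever $w(S)\le W$. We call $\psi$ a *witness for $f$ of order $W$ and value $\delta$*.

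## 3 LOCAL TENSOR PRODUCT LEAST SQUARES REGRESSION

We describe the algorithm in a form that also covers P-splines. Suppose that, for a random parameter $t$,
$$H=\mathbb E_t\bigotimes_{k=1}^qH_k(t),\qquad 0\preceq H_k(t)\preceq P_k,\qquad \operatorname{tr}H_k(t)\le2^{w_k}.\tag{1}$$
For least squares, $H_k(t)=P_k$.

The first ingredient smooths a single slice. It combines weighted least squares on a sample (Cohen and Migliorati, 2017) with a Monte Carlo correction on the residual (compare Krieg, 2019).

**Lemma 3.1.** *Fix $t$ and $S$. Let $G=\bigotimes_{k\in S}H_k(t)$ and $s=2^{w(S)}$. There is a random matrix $\hat G$ with $O(s\log 2s)$ nonzero columns such that $\mathbb E\hat G=G$ and, for every $v$,*
$$\mathbb E\|\hat Gv-Gv\|_2^2\le v^\top(I-G)v.$$
*After preprocessing the eigenvectors of the $H_k(t)$, one can draw $\hat G$ and compute an entry of $\hat Gv$ in expected time $\mathrm{poly}(s)\sum_kd_k$.*

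> **Algorithm 1** Local tensor product regression
>
> **Input:** an index $i$, a scheme, and a number of rounds $N$.
>
> 1. For $a=1,\ldots,N$, independently:
>    - Draw $t$, and draw $(S,\sigma)$ from the scheme.
>    - Draw $\hat G$ as in Lemma 3.1.
>    - With $v$ the $S$-slice through $i$, set $Z_i^{(a)}=b_i-\sigma\big(b_i-(\hat Gv)_{i_S}\big)$.
> 2. Return $\hat y_i=\frac1N\sum_aZ_i^{(a)}$.

The coefficient $\sigma$ may be large, but it multiplies only a residual. This is what gives relative error.

**Lemma 3.2.** *Assume (1). With an $(\epsilon_0,W,B)$-scheme, Algorithm 1 reads $O(N2^W(W+1))$ entries, and*
$$\mathbb E\|\hat y-Hb\|_2^2\le\big(\epsilon_0^2+2B^2/N\big)\,b^\top(I-H)b.$$

**Theorem 3.3 (Main result).** *Let $d_1,\ldots,d_q\ge2$ and $\Lambda=(\sum_k\log^2d_k)^{1/2}$.*

1. *For all factors of these widths, there is a nonadaptive $(m,\epsilon)$-local fit with $m=2^{O(\Lambda\log(2/\epsilon))}$. After $O(\sum_kn_kd_k^2)$ preprocessing time, in which $b$ is not read, each call takes expected time $2^{O(\Lambda\log(2/\epsilon))}$.*
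2. *There are factors of these widths, with $n_k\le2d_k$, for which every $(m,1/10)$-local fit has $m\ge c\,2^{c\Lambda}$.*

For equal widths, the constant in the exponent can be determined.

**Theorem 3.4 (Exact exponent).** *Let $r\ge2$ and $1\le D\le q$.*

1. *If all $d_k\le r$ and $\epsilon>\rho_q(D)$, there is an $(m,\epsilon)$-local fit with*
$$m\le\frac{2^{O(D)}\,r^D\log r}{\epsilon^2-\rho_q(D)^2}.$$
2. *If $r$ is a power of two, there is a $2r\times r$ matrix $A$ such that, for $\epsilon<\rho_q(D-1)$, every $(m,\epsilon)$-local fit for $A^{\otimes q}$ has*
$$m\ge\frac{(\rho_q(D-1)-\epsilon)^3}{200}\,r^D.$$

Thus for fixed $q$ and $\rho_q(D)<\epsilon<\rho_q(D-1)$, the worst-case complexity lies between $\Omega(r^D)$ and $O(r^D\log r)$. With two factors, it jumps from $\widetilde\Theta(\sqrt d)$ to $\widetilde\Theta(d)$ as $\epsilon$ falls below $1/3$. With $q$ factors, a polynomial saving over $d$ is possible for $\epsilon>1/(2^q-1)$ and impossible below that value. For $2^{-q}\le\epsilon\le1/10$, the complexity is $r^{\Theta(\sqrt{q\log(1/\epsilon)})}$ up to factors polynomial in $1/\epsilon$.

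We next consider an arbitrary fixed factor.

**Theorem 3.5 (Dichotomy).** *Fix a nonzero matrix $A$ and $\epsilon\le1/10$. Let $m_q$ be the least $m$ for which $A^{\otimes q}$ has an $(m,\epsilon)$-local fit. If the nonzero rows of $A$ lie on exactly $\operatorname{rank}(A)$ lines through the origin, then $m_q\le\lceil\epsilon^{-2}\rceil$. Otherwise $m_q=2^{\Theta(\sqrt q)}$ as $q\to\infty$, with constants depending on $A$ and $\epsilon$.*

Piecewise constant splines belong to the first case. A B-spline basis of positive degree spans the affine functions, so its rows at distinct data points are not parallel. It belongs to the second case whenever there are more distinct data points than basis functions.

The proofs for this section are in Appendix C.1.

## 4 P-SPLINES

A univariate P-spline minimizes $\|A_kx-b\|_2^2+\lambda_k\|L_kx\|_2^2$, where $A_k$ is a B-spline basis and $L_k$ takes differences. We allow any $A_k$ of full column rank and any $L_k$. The statistical dimension of Diao et al. (2018) equals
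$$\mathrm{sd}_k=\operatorname{tr}\big(A_k(A_k^\top A_k+\lambda_kL_k^\top L_k)^{-1}A_k^\top\big)\le d_k.$$
There are several ways to combine the univariate penalties.

### 4.1 Penalties Along Grid Lines

On each grid line, the fitted surface is a univariate spline. Summing the penalties of these splines, a discrete form of the construction in Wood (2006), gives
$$\|Lx\|_2^2=\sum_k\lambda_k\|(A_1\otimes\cdots\otimes A_{k-1}\otimes L_k\otimes A_{k+1}\otimes\cdots\otimes A_q)x\|_2^2.\tag{2}$$
The sandwich smoother of Xiao et al. (2013) instead takes
$$L^\top L=\bigotimes_k(A_k^\top A_k+\lambda_kL_k^\top L_k)-\mathcal A^\top\mathcal A.\tag{3}$$

**Theorem 4.1 (Local P-splines).** *Let $\Lambda_{\rm sd}=(\sum_k\log^2(2+\mathrm{sd}_k))^{1/2}$. Both (2) and (3) admit an $(m,\epsilon)$-local fit with $m=2^{O(\Lambda_{\rm sd}\log^2(2/\epsilon))}$. After diagonalizing the univariate problems, each call takes expected time $2^{O(\Lambda_{\rm sd}\log^2(2/\epsilon))}\sum_kd_k$.*

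### 4.2 Penalties on the Coefficient Array

The penalty of Eilers and Marx (2003) is (2) with identity matrices in place of the $A_j$. For penalties of this type, no analogue of Theorem 4.1 holds for arbitrary factors.

**Theorem 4.2.** *Let $q$ be odd, let $r\ge2$ be a power of two, and let $L$ have $d=(2r)^q$ columns and $\dim\ker L\le r^q/100$. There is an invertible $2r\times2r$ matrix $A$ such that every $(m,1/10)$-local fit for $A^{\otimes q}$ with penalty $L$ has $m\ge c\,d^{\,c}$. For ridge regression, $L=I$, one can take $A$ with condition number $100$.*

With differences of order $\ell$ and all $\lambda_k>0$, the Eilers–Marx penalty has a kernel of dimension $\ell^q$. The theorem then applies when $r\ge2\ell$ and $q\ge7$. The hard factor is not a B-spline basis. It is chosen so that $H$ behaves like the majority function, whose approximate degree is linear in $q$.

Both theorems are proved in Appendix C.2.

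## 5 ESTIMATING THE OPTIMAL COST

We return to $L=0$. A single unread entry can change the cost arbitrarily, so we assume $b\in[-1,1]^n$. An *$\epsilon$-estimate* is a randomized estimate of $\mathrm{OPT}/n$ with root mean square error at most $\epsilon$.

**Theorem 5.1 (Cost estimation).** *Let $r\ge2$ and $1\le D\le q$.*

1. *If all $d_k\le r$ and $\rho_q(D)<\epsilon<1$, an $\epsilon$-estimate can be computed from $2^{O(D)}r^{D/2}/(\epsilon^2-\rho_q(D)^2)$ entries.*
2. *If $r$ is a power of two and $8\epsilon\le\rho_q(D-1)$, there are factors of width $r$ for which every $\epsilon$-estimate using at most $m\ge1$ entries has $m=\Omega(\epsilon\,r^{D/2}/\sqrt{q\log r})$.*
3. *For widths $d_k\ge2$ and fixed $\epsilon\le1/16$, the worst-case number of entries is $2^{\Theta(\Lambda)}$ as $\Lambda\to\infty$.*

*The lower bounds hold even for $b\in\{-1,1\}^n$.*

The proof is in Appendix C.3.

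## 6 CONCLUSION

The fit of a Kronecker product regression can be evaluated from far fewer entries than are needed to find its coefficients. In the exponent, the sum of the $\log d_k$ is replaced by their Euclidean norm, and this is optimal. The saving extends to P-splines penalized along grid lines, but not to ridge regression. We have not optimized constants or run experiments. The corresponding questions for least absolute deviation regression, and for the Eilers–Marx penalty with actual B-spline factors, remain open.

## A Background: Polynomials for AND

We repeatedly use that the value of a multilinear polynomial at $u\in[0,1]^q$ is its expectation at independent bits with means $u_k$.

**Proof of Lemma 2.2.** Let $\pi$ attain $\rho_q(D)$, and let $p$ be the multilinear polynomial equal to $\pi(q-\sum_kz_k)$ on $\{0,1\}^q$. By symmetry,
$$p(z)=\sum_{j=0}^Da_j\binom qj^{-1}\sum_{|S|=j}\prod_{k\in S}z_k .$$
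The polynomial $p(u,\ldots,u)=\sum_ja_ju^j$ has absolute value at most $1$ on $[0,1]$. Lagrange interpolation at $0,1/D,\ldots,1$ gives
$$B:=\sum_j|a_j|\le\sum_{j=0}^D\frac{(2D)^D}{j!\,(D-j)!}=\frac{(4D)^D}{D!}\le(4e)^D.$$
Choose $j$ with probability $|a_j|/B$, choose $S$ uniformly of size $j$, and put $\sigma=B\operatorname{sign}(a_j)$. ∎

**Proof of Lemma 2.3.** For $j\ge0$, let $K_j=\{k:2^{j-1}<w_k\le2^j\}$. We construct functions $y_j$ on $\{0,1\}^q$ and numbers $\kappa_j\ge1$ with the following property: $y_j(z)=0$ if $z_k=1$ for all $k\in K_0\cup\cdots\cup K_{j-1}$, and $1/\kappa_j\le y_j(z)\le1$ otherwise.

Start with $y_0=0$ and $\kappa_0=1$. Put $a_j=\kappa_j+|K_j|$ and
$$v_j=\frac{\kappa_jy_j+\sum_{k\in K_j}(1-z_k)}{a_j+1},\qquad y_{j+1}=4v_j(1-v_j),\qquad\kappa_{j+1}=\frac{(a_j+1)^2}{4a_j}.$$
If all variables in $K_0\cup\cdots\cup K_j$ equal $1$, then $v_j=0$. Otherwise $\frac1{a_j+1}\le v_j\le\frac{a_j}{a_j+1}$. The property follows by induction. Moreover,
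$$\kappa_{j+1}-1=\frac{(a_j-1)^2}{4a_j}\le\frac14\min\{a_j-1,\ (a_j-1)^2\}.$$

Let $J$ be least with $2^J\ge2\|w\|_2$. Then $K_j$ is empty for $j\ge J$, and the first bound in the minimum gives
$$\kappa_J-1\le\sum_{j<J}|K_j|\,4^{j-J}\le4\|w\|_2^2/4^J\le1.$$
The second bound now gives $\kappa_{J+l}-1\le4^{1-2^l}$. Choose $l$ with $2^l=O(\log(2/\epsilon_0))$ so that this is at most $\epsilon_0$. The function $p=1-y_{J+l}$ equals $1$ at $\mathbf 1$ and lies in $[0,\epsilon_0]$ elsewhere.

It remains to write $p$ as the expectation of a random monomial. We show that $y_j$ and $v_j$ have such representations with weight at most $2^j$ and coefficient at most $B_j=16^{2^j}/8$ in absolute value.

The function $1-z_k$ is the mean of $2$ and $-2z_k$. The function $v_j$ is a convex combination of $y_j$, functions $1-z_k$, and zero, so we sample one of its terms. Finally, $y_{j+1}$ is the mean of $8v_j$ and $-8v_j^2$. To sample $v_j^2$, multiply two independent samples and use $z_k^2=z_k$. The weight at most doubles, and the coefficient is at most $8B_j^2=B_{j+1}$.

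Writing $p$ as the mean of $2$ and $-2y_{J+l}$ gives the scheme, with $W=2^{J+l}$. The sampler makes $O(W)$ recursive calls, and $q\le W^2$. ∎

**Proof of Lemma 2.4.** Let $f$ be the product in the statement, and suppose $p$ has weight $W$ and is within $1/4$ of $f$. The same bound holds on $[0,1]^q$. Substituting $z_k(x)=\cos^2(w_kx/2)$ makes $F(x)=p(z(x))$ a trigonometric polynomial of degree at most $W$ with $|F|\le5/4$. Bernstein's inequality gives $|F'|\le5W/4$.

Put $x_0=\pi/(\sqrt{1-\theta}\,\|w\|_2)$. By hypothesis $w_kx_0\le\pi$, so $\sin(w_kx_0/2)\ge w_kx_0/\pi$. Hence
$$f(z(x_0))=\prod_k\big(1-(1-\theta)\sin^2(w_kx_0/2)\big)\le e^{-1}.$$
Therefore $5Wx_0/4\ge F(0)-F(x_0)\ge\frac12-e^{-1}>\frac18$. Since $10\pi<32$, we get $W>\sqrt{1-\theta}\,\|w\|_2/32$. ∎

## B From Witnesses to Query Lower Bounds

We establish the lower bounds through two lemmas. The first concerns fitted values. A *correlation matrix* is a positive semidefinite matrix with unit diagonal.

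**Lemma B.1.** *Let $C(z)$, $z\in\{0,1\}^q$, be $n\times n$ correlation matrices, and let $\Gamma$ be a positive diagonal matrix of trace one. Put*
$$f(z)=\operatorname{tr}\big(H\Gamma^{1/2}C(z)\Gamma^{1/2}\big)\in[0,1].$$
*Suppose that $\sum_z|\psi(z)|=1$, that all entries of $\Psi=\sum_z\psi(z)C(z)$ have absolute value at most $\eta$, and that*
$$\gamma:=\sum_z\psi(z)f(z)-\epsilon\sum_z|\psi(z)|\sqrt{1-f(z)}>0.$$
*Then every $(m,\epsilon)$-local fit has $m\eta^2\ge\gamma^3/25$.*

**Proof.** Write $\gamma=\delta-\epsilon a$, where $\delta$ and $a$ are the two sums. Note that $a,\gamma\le1$. For $\tau>0$, let
$$\nu(z)=\frac{|\psi(z)|}{\sqrt{1-f(z)+\tau}},\qquad C=\gamma I+\sum_z\nu(z)C(z).$$
Draw $g\sim N(0,C)$ and set $b=\Gamma^{1/2}g$. Then $\mathbb E\,\mathrm{OPT}\le\gamma+a$. Also $y_i^*=h_i^\top g$, where $h_i=\Gamma^{1/2}He_i$.

Fix $i$ and the random bits of the algorithm. Each query is determined by the earlier answers. Given a transcript with query set $T$, the law of $g$ is therefore the Gaussian law conditioned on $g_T$. The conditional variance of $h_i^\top g$ is the minimum of $(h_i-t)^\top C(h_i-t)$ over vectors $t$ supported on $T$, whatever the answers were.

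Let $t_i$ minimize this expression over all vectors with at most $m$ nonzero entries, and put $u_i=h_i-t_i$. No estimate has conditional mean square error below the conditional variance, so
$$\sum_iu_i^\top Cu_i\le\sum_i\mathbb E(\hat y_i-y_i^*)^2\le\epsilon^2(a+\gamma).\tag{4}$$

On the other hand,
$$\delta=\operatorname{tr}(H\Gamma^{1/2}\Psi\Gamma^{1/2})=\sum_i\sqrt{\Gamma_{ii}}\,\big(u_i^\top\Psi e_i+t_i^\top\Psi e_i\big).$$
Let $a_\tau=\sum_z|\psi(z)|\sqrt{1-f(z)+\tau}$. Since $C(z)_{ii}=1$, two applications of Cauchy–Schwarz give
$$|u_i^\top\Psi e_i|\le\sum_z|\psi(z)|\sqrt{u_i^\top C(z)u_i}\le\sqrt{a_\tau\,u_i^\top Cu_i}.$$
By sparsity, $|t_i^\top\Psi e_i|\le\eta\sqrt m\,(\|h_i\|_2+\|u_i\|_2)$. We have $\sum_i\|h_i\|_2^2=\operatorname{tr}(H\Gamma H)\le1$. By (4) and $C\succeq\gamma I$, we also have $\sum_i\|u_i\|_2^2\le2/\gamma$.

Apply Cauchy–Schwarz over $i$ and let $\tau\to0$:
$$\delta\le\epsilon\sqrt{a(a+\gamma)}+\eta\sqrt m\,\big(1+\sqrt{2/\gamma}\big)\le\epsilon a+\frac\gamma2+\frac52\,\eta\sqrt{m/\gamma}.$$
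Since $\delta=\epsilon a+\gamma$, the lemma follows. ∎

The second lemma is a version, for two general covariances, of the Gaussian distinguishing bound of Aaronson and Ambainis (2015).

**Lemma B.2.** *Let $C_0,C_1\succeq I/2$ be $n\times n$ matrices, and suppose all entries of $\Delta=C_1-C_0$ have absolute value at most $\eta$. If an algorithm reads at most $m$ coordinates of $g$ and returns a number in $[0,1]$, its expected outputs under $N(0,C_0)$ and $N(0,C_1)$ differ by $O(m\eta\sqrt{\log2n})$.*

**Proof.** We may assume that the algorithm is deterministic and reads exactly $m\le n$ distinct coordinates. Let $C_s=C_0+s\Delta$ for $s\in[0,1]$. A list of answers determines the list $T$ of queries. Its density under $N(0,C_s)$ is the Gaussian density with covariance $C_s[T,T]$, evaluated at those answers.

Let $K$ be the inverse of $C_s[T,T]$, padded with zeros, so that $\|K\|_2\le2$. The derivative of the log density with respect to $s$ is
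$$Y=\tfrac12\big(g^\top K\Delta Kg-\operatorname{tr}(K\Delta)\big).$$
The expected outputs differ by at most $\int_0^1\mathbb E_s|Y|\,ds$. We bound $\mathbb E_sY^2$ for fixed $s$.

Apply Gram–Schmidt, in the inner product given by $C_s$, to the queried coordinate vectors in order. This gives $u_1,\ldots,u_m$ with $K=\sum_tu_tu_t^\top$. Let $\mathcal F_t$ record the first $t$ answers. Given $\mathcal F_{t-1}$, the vector $u_t$ is determined and $\xi_t=u_t^\top g$ is standard normal. Hence $\zeta_t=\sum_{l\le t}\xi_l\Delta u_l$ is a martingale, and
$$Y=\sum_t\Big(\xi_t\,u_t^\top\zeta_{t-1}+\tfrac12(\xi_t^2-1)\,u_t^\top\Delta u_t\Big).$$
The summands are martingale differences and $\mathbb E\,\xi_t(\xi_t^2-1)=0$, so
$$\mathbb EY^2=\mathbb E\sum_t(u_t^\top\zeta_{t-1})^2+\tfrac12\mathbb E\sum_t(u_t^\top\Delta u_t)^2.$$

The last sum is at most $\operatorname{tr}(K\Delta K\Delta)\le4m^2\eta^2$. For the first, use $u_t^\top\zeta_{t-1}=\mathbb E[u_t^\top\zeta_m\mid\mathcal F_{t-1}]$ and Jensen's inequality:
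$$\mathbb E\sum_t(u_t^\top\zeta_{t-1})^2\le\mathbb E\,\zeta_m^\top K\zeta_m\le2m\,\mathbb E\|\zeta_m\|_\infty^2.$$
Coordinate $j$ of $\zeta_t$ has conditionally Gaussian increments whose variances always sum to $(\Delta K\Delta)_{jj}\le2m\eta^2$. Thus $\mathbb E\exp(\lambda(\zeta_m)_j)\le\exp(\lambda^2m\eta^2)$ for all real $\lambda$. A union bound gives $\mathbb E\|\zeta_m\|_\infty^2=O(m\eta^2\log2n)$, and so $\mathbb EY^2=O(m^2\eta^2\log2n)$. ∎

**Product covariances.** We always take
$$C(z)=\bigotimes_k\big(I+\chi(z_k)X_k\big),$$
where $|\chi|\le1$ and $X_k$ is symmetric, with zero diagonal and entries of absolute value at most $\mu_k$. If $i$ and $j$ differ exactly in the modes of $S$, then $C(z)_{ij}=\prod_{k\in S}\chi(z_k)(X_k)_{i_kj_k}$. This depends only on $(z_k)_{k\in S}$. For a witness $\psi$ of order $W$, it follows that
$$\Psi_{ij}=0\ \text{ if }w(S)\le W,\qquad\text{and always}\quad|\Psi_{ij}|\le\prod_{k\in S}\mu_k.\tag{5}$$

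**The Hadamard instance.** For a power of two $r_k\ge2$, let $Q_k$ be the symmetric orthogonal Hadamard matrix with entries $\pm r_k^{-1/2}$. Take
$$A_k=\frac1{\sqrt2}\begin{bmatrix}I\\Q_k\end{bmatrix},\qquad X_k=\begin{bmatrix}0&Q_k\\Q_k&0\end{bmatrix},\qquad\chi(z)=2z-1,\qquad\Gamma=I/n.$$
The matrices $(I\pm X_k)/2$ are complementary projections of rank $r_k$, and $P_k=(I+X_k)/2$. Hence each $C(z)$ is a correlation matrix, $\mu_k=r_k^{-1/2}$, and $f=\mathrm{AND}$.

## C Missing Proofs

### C.1 Proofs for Tensor Product Least Squares Regression

**Proof of Lemma 3.1.** Assume $G\ne0$ and put $h=\lceil16s\ln(4s)\rceil$. A *sampling matrix* for a distribution $(p_j)$ has $h$ independent rows, each equal to $e_j^\top/\sqrt{hp_j}$ with probability $p_j$.

Let the columns of $U$ be orthonormal eigenvectors for the eigenvalues of $G$ that are at least $1/2$. Their number $u$ is at most $2s$. For a given $v$, the vector $v_\perp=v-UU^\top v$ satisfies $\|v_\perp\|_2^2\le2v^\top(I-G)v$.

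If $u=0$, set $F=0$. Otherwise let $R$ be a sampling matrix for $p_j=\|U_{j,*}\|_2^2/u$. We use the matrix Chernoff bound (Tropp, 2012): a sum of independent positive semidefinite $u\times u$ matrices, each of norm at most $\beta$, with total expectation $I$, has an eigenvalue below $1/2$ with probability at most $ue^{-1/(8\beta)}$. With $\beta=u/h$, it shows that $U^\top R^\top RU\succeq I/2$ with probability at least $1/2$. Redraw $R$ until this holds, and set
$$F=U(U^\top R^\top RU)^{-1}U^\top R^\top R.$$

Before conditioning, $U^\top R^\top Rv_\perp$ has mean zero and second moment at most $(u/h)\|v_\perp\|_2^2$. Conditioning at most doubles this moment. Since $v-Fv=v_\perp-Fv_\perp$ and these two terms are orthogonal,
$$\mathbb E\|v-Fv\|_2^2\le(1+8u/h)\|v_\perp\|_2^2\le4v^\top(I-G)v.$$
This also holds when $u=0$.

Now let $R'$ be an independent sampling matrix for $p_j=G_{jj}/\operatorname{tr}G$, and define
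$$\hat G=GF+GR'^\top R'(I-F).$$
This matrix has at most $2h$ nonzero columns. Since $\|Ge_j\|_2^2\le G_{jj}$, for every fixed $x$ the vector $GR'^\top R'x$ has mean $Gx$ and total variance at most $(s/h)\|x\|_2^2$. Taking $x=v-Fv$ proves both $\mathbb E\hat G=G$ and the error bound.

For the running time, choose the columns of $U$ to be Kronecker products of eigenvectors of the factors. Enumerate them one mode at a time, discarding partial products of eigenvalues below $1/2$. At most $2s$ survive each stage. To sample a row of $R$, choose a column of $U$ uniformly and sample each mode according to the squared entries of the corresponding eigenvector. To sample a row of $R'$, first choose an eigenvector in each mode with probability proportional to its eigenvalue. Precomputed alias tables sample each coordinate in constant time. The remaining work is linear algebra on $\mathrm{poly}(s)$ entries of $U$ and $G$, each computable in time $O(\sum_kd_k)$. ∎

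**Proof of Lemma 3.2.** The number of entries follows from Lemma 3.1. Write $H(t)=\bigotimes_kH_k(t)$. Let $H_S$ and $\hat H_S$ apply $G$ and $\hat G$ to every $S$-slice. One round produces the vector $Z=b-\sigma(b-\hat H_Sb)$.

Condition on $t$, $S$ and $\sigma$. Summing Lemma 3.1 over the slices, and using $H(t)\preceq H_S\preceq I$, we get
$$\mathbb E\|b-\hat H_Sb\|_2^2\le\|(I-H_S)b\|_2^2+b^\top(I-H_S)b\le2b^\top(I-H(t))b.$$
Hence $\mathbb E\|Z-\mathbb EZ\|_2^2\le\mathbb E\|Z-b\|_2^2\le2B^2\,b^\top(I-H)b$.

Since $\mathbb E\sigma=p(\mathbf 1)=1$, we have $\mathbb E[Z\mid t]=p(H_1(t),\ldots,H_q(t))b$, where each matrix acts on its own mode. These matrices commute. For joint eigenvalues $u\in[0,1]^q$, multilinearity gives
$$\Big|p(u)-\prod_ku_k\Big|\le\epsilon_0\Big(1-\prod_ku_k\Big).$$
Therefore $\|\mathbb E[Z\mid t]-H(t)b\|_2^2\le\epsilon_0^2\,b^\top(I-H(t))b$. By Jensen's inequality, $\|\mathbb EZ-Hb\|_2^2\le\epsilon_0^2\,b^\top(I-H)b$. Averaging $N$ rounds divides the variance by $N$. ∎

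**Proof of Theorem 3.3.** For part 1, take $w_k=\log d_k$ and the scheme of Lemma 2.3 with $\epsilon_0=\epsilon/2$. Apply Lemma 3.2 with $N=\lceil4B^2/\epsilon^2\rceil$. The time bound follows from Lemma 3.1 and $\sum_kd_k\le\Lambda^22^\Lambda$.

For part 2, use the Hadamard instance with $w_k=\lfloor\log d_k\rfloor$ and $r_k=2^{w_k}$, and pad each factor with zero columns. Then $\|w\|_2\ge\Lambda/2$. Lemma 2.4 with $\theta=0$ gives a witness for AND of order $W=\Lambda/64$ and value greater than $1/4$. By (5) we may take $\eta=2^{-W/2}$. Lemma B.1 applies with $\gamma\ge\frac14-\frac1{10}$ and gives $m=\Omega(2^{\Lambda/64})$. ∎

**Proof of Theorem 3.4.** For part 1, take $w_k=\log r$. The scheme of Lemma 2.2 has $2^W=r^D$ for these weights. Apply Lemma 3.2 with $N=\lceil2B^2/(\epsilon^2-\rho_q(D)^2)\rceil$.

For part 2, put $\rho=\rho_q(D-1)$. Let $\delta\le1/2$ be the least error in approximating AND by a polynomial of degree at most $D-1$. Average a best approximation over permutations of the variables. The result is a polynomial of degree at most $D-1$ in the number of zeros of $z$. Its value at $0$ is at least $1-\delta$, and its absolute values at $1,\ldots,q$ are at most $\delta$. Thus $\rho\le\delta/(1-\delta)$, that is, $\delta\ge\rho/(1+\rho)$.

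Take a witness of order $D-1$ for unit weights. It has $\psi(\mathbf 1)=\delta$ and $\sum_{z\ne\mathbf 1}|\psi(z)|=1-\delta$. In the Hadamard instance with all $r_k=r$, (5) gives $\eta=r^{-D/2}$, and
$$\gamma=\delta-\epsilon(1-\delta)\ge\frac{\rho-\epsilon}{1+\rho}\ge\frac{\rho-\epsilon}2.$$
Lemma B.1 finishes the proof. ∎

**Proof of Theorem 3.5.** Group the nonzero rows of $A$ by the line they span. This gives $A=J_0A'$, where $J_0$ has unit columns with disjoint supports and the rows of $A'$ are nonzero and pairwise nonparallel. Let $P$ be the projection onto the range of $A'$. The matrix $J=J_0^{\otimes q}$ also has unit columns with disjoint supports, and $H=JP^{\otimes q}J^\top$.

In the first case $P=I$. If row $i$ of $J$ is zero, return $0$. Otherwise $i$ is in the support of one column $v$. Sample $j$ with probability $v_j^2$ and form $v_ib_j/v_j$. This is unbiased for $y_i^*$. Its variance, summed over $i$ in the support of $v$, is
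$$\sum_{j:\,v_j\ne0}b_j^2-(v^\top b)^2.$$
These quantities sum to at most $\mathrm{OPT}$ over the columns of $J$. Averaging $\lceil\epsilon^{-2}\rceil$ samples suffices.

In the second case, the upper bound is Theorem 3.3. For the lower bound we first reduce to $A'$. Given a response $b'$ for $A'^{\otimes q}$, run a local fit for $A^{\otimes q}$ on $b=Jb'$. Each query to $b$ needs at most one query to $b'$. The optimal costs agree, and the fitted values satisfy $y^*=Jy'^*$. To answer index $l$, sample $i$ with probability $J_{il}^2$ and return $\hat y_i/J_{il}$. The total mean square error does not increase.

Let $r=\operatorname{rank}(A')$, and let $\Gamma_0$ be the diagonal matrix with entries $P_{ii}/r>0$. Put $X_{ij}=P_{ij}/\sqrt{P_{ii}P_{jj}}$ for $i\ne j$, and $X_{ii}=0$. The off-diagonal entries are cosines of angles between rows of an orthonormal basis matrix for the range of $A'$. Those rows are nonparallel, so $\mu=\max|X_{ij}|<1$.

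Take $X_k=X$, $\chi(z)=z$ and $\Gamma=\Gamma_0^{\otimes q}$. Since $\Gamma_0^{1/2}(I+X)\Gamma_0^{1/2}=P/r$, the $C(z)$ are correlation matrices, and
$$f(z)=\prod_k\big(\theta+(1-\theta)z_k\big),\qquad\theta=\frac1r\sum_iP_{ii}^2.$$
There are more than $r$ numbers $P_{ii}\in(0,1]$, and they sum to $r$. Hence $\theta<1$. For $q\ge1/(1-\theta)$, Lemma 2.4 with unit weights gives a witness of order $W=\sqrt{(1-\theta)q}/32$ and value greater than $1/4$. By (5) and Lemma B.1, $m_q=\Omega(\mu^{-2W})$. ∎

### C.2 Proofs for P-Splines

**Proof of Theorem 4.1.** Let $M_k=\lambda_k(A_k^+)^\top L_k^\top L_kA_k^+$. This matrix is positive semidefinite and commutes with $P_k$. The univariate hat matrix is $(I+M_k)^{-1}P_k$, and its trace is $\mathrm{sd}_k$.

For (3), $H$ is the Kronecker product of these matrices. Lemmas 2.3 and 3.2 apply with $w_k=\log(2+\mathrm{sd}_k)$.

For (2), let $M=\sum_kM_k$, with $M_k$ acting on mode $k$, and let $P=\bigotimes_kP_k$. The penalty of $y=\mathcal Ax$ is $y^\top My$, so $H=(I+M)^{-1}P$. Put $\tau=\epsilon/3$, let $t$ be exponentially distributed with mean $1$, and define
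$$H_k(t)=e^{-(\tau+t)M_k}P_k,\qquad H'=\mathbb E_t\bigotimes_kH_k(t)=e^{-\tau M}(I+M)^{-1}P.$$

For $\mu\ge0$ we have
$$e^{-\tau\mu}\le\frac1{\tau(1+\mu)}\qquad\text{and}\qquad0\le\frac{1-e^{-\tau\mu}}{1+\mu}\le\frac{\tau\mu}{1+\mu}.$$
The first inequality gives $\operatorname{tr}H_k(t)\le\mathrm{sd}_k/\tau$. The second, applied in a common eigenbasis of $M$ and $P$, gives
$$\|(H-H')b\|_2^2\le\tau^2\,\mathrm{OPT},\qquad b^\top(I-H')b\le(1+\tau)\,\mathrm{OPT}.$$

Apply Lemmas 2.3 and 3.2 to $H'$, with $w_k=\log(2+\mathrm{sd}_k/\tau)$, $\epsilon_0=\tau/2$ and $N=\lceil4B^2/\tau^2\rceil$. The root mean square distance from $\hat y$ to $Hb$ is at most
$$\tau\big(1+\sqrt{1+\tau}\big)\sqrt{\mathrm{OPT}}\le\epsilon\sqrt{\mathrm{OPT}}.$$
Finally, $\|w\|_2=O(\Lambda_{\rm sd}\log(2/\epsilon))$. The eigenvectors of $H_k(t)$ do not depend on $t$, so they are preprocessed only once. ∎

**Proof of Theorem 4.2.** Take $X_k=X$, $C(z)$ and $\Gamma$ from the Hadamard instance with all $r_k=r$. For $\kappa>1$, replace the factor by
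$$A=\kappa\,\frac{I+X}2+\kappa^{-1}\,\frac{I-X}2.$$
The matrix $\Pi_z=2^{-q}C(z)$ is a projection of rank $r^q$, and $f(z)=\operatorname{tr}(H\Pi_z)/r^q$. On the range of $\Pi_z$, the symmetric matrix $\mathcal A$ acts as multiplication by $\kappa^{s}$, where $s=\sum_k(2z_k-1)$ is odd. Let $v$ be a unit vector in this range.

If $s\ge1$, the choice $x=\kappa^{-s}v$ shows that $v^\top(I-H)v\le\|L\|_2^2/\kappa^2$. Thus $f(z)\ge1-\|L\|_2^2/\kappa^2$.

If $s\le-1$, let $\beta$ be the least nonzero singular value of $L$. When $v\perp\ker L$,
$$v^\top Hv=\max_x\big(2v^\top\mathcal Ax-\|\mathcal Ax\|_2^2-\|Lx\|_2^2\big)\le\max_{a\ge0}\big(2a/\kappa-\beta^2a^2\big)=(\kappa\beta)^{-2}.$$
The condition $v\perp\ker L$ removes at most $r^q/100$ dimensions. Thus $f(z)\le(\kappa\beta)^{-2}+1/100$.

For large enough $\kappa$, the function $f$ is therefore within $1/50$ of majority. If $L=I$, then $\kappa=10$ suffices.

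By Paturi (1992), there is an absolute constant $c_0>0$ such that no polynomial of degree at most $c_0q$ is within $1/3$ of majority on $\{0,1\}^q$. Use the resulting witness in Lemma B.1, with $\eta=r^{-c_0q/2}$ and $\gamma\ge\frac13-\frac1{50}-\frac1{10}$. Since $r^q\ge\sqrt d$, we obtain $m=\Omega(d^{\,c_0/2})$. ∎

### C.3 Proofs for Estimating the Optimal Cost

**Proof of Theorem 5.1.** *Upper bounds.* Take an $(\epsilon_0,W,B)$-scheme for weights with $2^{w_k}\ge d_k$. Draw $(S,\sigma)$ and a uniformly random $S$-slice $v$, of length $n_S$. Put $G=\bigotimes_{k\in S}P_k$ and $h=\lceil2^{W/2}\rceil$. For independent uniform positions $j_1,\ldots,j_h,l_1,\ldots,l_h$ in the slice, define
$$Z=\frac1{h^2}\sum_{a,a'}\phi(j_a,l_{a'}),\qquad\phi(j,l)=n_S\,v_jG_{jl}v_l.$$
Given $S$ and $v$, we have
$$\mathbb E\phi=\frac{v^\top Gv}{n_S}\in[0,1],\qquad\mathbb E_j(\mathbb E_l\phi)^2\le\frac{\|Gv\|_2^2}{n_S}\le1,\qquad\mathbb E\phi^2\le\|G\|_F^2\le2^W.$$
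Grouping pairs of terms by the samples they share gives $\mathbb EZ^2\le1+2/h+2^W/h^2\le4$.

For a uniform index $i$, the variable $b_i^2-\sigma Z$ has second moment at most $2+8B^2\le10B^2$. Its mean is $b^\top(I-p(P_1,\ldots,P_q))b/n$, which is within $\epsilon_0$ of $\mathrm{OPT}/n$. Average $\lceil10B^2/(\epsilon^2-\epsilon_0^2)\rceil$ copies, each of which reads at most $2h+1$ entries. Lemmas 2.2 and 2.3 give the upper bounds in parts 1 and 3.

*Lower bounds.* Use the Hadamard instance. For part 2, the proof of Theorem 3.4 supplies a witness of value $\delta\ge\rho_q(D-1)/2\ge4\epsilon$, with $\eta=r^{-D/2}$. For part 3, the proof of Theorem 3.3 supplies one of value $\delta>1/4\ge4\epsilon$, with $\eta=2^{-\Lambda/128}$.

The positive and negative parts $\psi_\pm$ of the witness each have mass $1/2$. Hence
$$C_\pm=\tfrac12I+\sum_z\psi_\pm(z)C(z)$$
are correlation matrices with $C_\pm\succeq I/2$ and $C_+-C_-=\Psi$. Draw $g\sim N(0,C_\pm)$ and put $b_i=\operatorname{sign}(g_i)$. Then $\|b\|_2^2=n$ and $\mathbb E_\pm b_ib_j=\frac2\pi\arcsin (C_\pm)_{ij}$.

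Let $c_{ij}=C(\mathbf 1)_{ij}=2^qH_{ij}$. For $i\ne j$ we have $|(C_\pm)_{ij}|\le|c_{ij}|/2$. By (5), the two matrices can differ only at off-diagonal positions where $|c_{ij}|\le\eta$. Using $|\arcsin x-x|\le|x|^3$ at those positions, and $\operatorname{tr}(H\Psi)/n=\delta$, we obtain
$$\frac{\mathbb E_-\mathrm{OPT}-\mathbb E_+\mathrm{OPT}}n\ge\frac2\pi\Big(\delta-\frac{\eta^2}{4n}\sum_{i,j}H_{ij}c_{ij}\Big)=\frac2\pi\Big(\delta-\frac{\eta^2}4\Big).$$

Clip an $\epsilon$-estimate to $[0,1]$, which does not increase its error. Its two expectations differ by at least
$$\frac2\pi\Big(4\epsilon-\frac{\eta^2}4\Big)-2\epsilon\ge\frac\epsilon2-\eta.$$
Each query to $b$ can be answered by one query to $g$, so Lemma B.2 gives $m=\Omega(\epsilon/(\eta\sqrt{\log2n}))$ for $m\ge1$. In part 2 we have $\log2n=O(q\log r)$, and in part 3 we have $\log2n=O(\Lambda^2)$. ∎
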